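\documentclass[authoryear]{elsarticle}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\begin{document}
\begin{frontmatter}
\title{How long can a good signal stay bad?\\ The duration and pattern of switched efforts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks for how long, and in what pattern, the usual ordering of efforts can be reversed in dynamic signalling. A sender with discount rate $r$ exerts effort $e\in[0,1]$ to reduce the rate $\lambda(1-e)+d$ of a public Poisson signal. With linear costs and $\lambda>r$, a higher-cost type can outwork a lower-cost type for at most $\frac1r\ln\frac{\lambda+d}{r+d}$ consecutive units of signal-free time, whatever the costs, the benefit of reputation and the prior. For each $d>0$, history-dependent equilibria approach this bound as costs become small.

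When reputation is valuable enough, the prior is optimistic and $d$ is small, Markov equilibria also approach the bound. Under similar conditions, with any finite number of types and a competitive wage, every shorter path of efforts that stays away from maximal effort is played in some history-dependent equilibrium. Single crossing then limits the duration of a reversal, but excludes no ranking of the types.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A scandal can improve a politician's reputation. This happens when voters expect corrupt politicians to take more care than honest ones, so that a clean record is itself suspicious. \cite{heinsalu2017} shows that such expectations can be correct, even though care is cheaper for the honest type. In his \emph{switched effort equilibria}, a scandal early in the career raises the politician's reputation, but also places him under scrutiny. The corrupt type has more to fear from scrutiny, so he works harder to prevent it.

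Once efforts can be switched, it is natural to ask what single crossing still predicts. Can a clean record keep counting against a politician for his whole career? If there are many degrees of honesty, can their efforts be ranked in any order whatsoever? With linear costs, the answers to both questions involve the same number. Suppose that effort $e$ makes scandals arrive at rate $\lambda(1-e)+d$ and that the discount rate is $r<\lambda$. Then no equilibrium keeps the efforts of two types switched throughout a scandal-free period longer than
\begin{align}
\label{linear}
\frac1r\ln\frac{\lambda+d}{r+d}.
\end{align}
Neither the levels of the costs nor the value of reputation appear in this bound.

The reason is that the payoff advantage of the honest type is an exhaustible resource. Efforts are switched only if a scandal would raise this advantage by a certain amount. The advantage is an expectation, so it must fall while no scandal occurs. It cannot start above the cost saving from working forever, and it cannot end below zero. Expression~(\ref{linear}) is the longest time for which the resource can last (Theorem~\ref{thm:bound}).

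Most of the paper shows that nothing stronger is true in general. If reputation is valuable enough, the prior is optimistic and $d$ is small, then the bound is approached by Markov equilibria in which the honest type is idle and the corrupt type works almost at capacity (Theorem~\ref{thm:markov}). For any fixed $d>0$, prior and increasing smooth benefit, it is approached by history-dependent equilibria as costs become small (Theorem~\ref{thm:noise}). The latter result also covers proportional convex costs. Enough convexity makes the bound infinite, and reversals of any given length then occur at small enough costs.

The last result concerns many types with linear costs, paid their expected productivity. Again let reputation be valuable, the prior optimistic and $d$ small. Prescribe to each type an arbitrary time path of effort, bounded away from the maximum, for a period shorter than $\frac1r\ln\frac\lambda r$. Some history-dependent equilibrium follows this prescription until the first scandal (Theorem~\ref{thm:many}). For example, the even-numbered types may work while the odd-numbered rest, and the roles may be exchanged any number of times. For longer periods the statement is false.

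\subsection{Literature}

In \cite{spence1973}, single crossing orders the efforts of the types. The countersignalling of \cite{feltovich2002} breaks the order by means of exogenous information, and \cite{liupei2020} study when monotonicity holds in one-shot signalling games. Signalling over time is examined without noise by \cite{kaya2009} and with noise by \cite{dilme2019} and \cite{heinsalu2018}.

The closest work is \cite{heinsalu2017}, from which the model, the notion of switched efforts and the four regimes used in Theorem~\ref{thm:markov} are taken. That paper gives sufficient conditions for switching with two types and observes that the switched region can be wide in the space of beliefs. It does not bound the time spent in that region. Regarding more types, it suggests that distributions with two peaks behave like the two-type case. The present paper bounds the duration, shows the bound to be sharp and obtains arbitrary patterns across types.

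\cite{starkov2022} finds that with observed actions, short periods and a restriction on off-path beliefs, payoff-relevant signalling takes the form of attrition of the worst type. With many types, he assumes single crossing of the payoffs from entire strategies. Here actions are hidden and single crossing is assumed only of the flow cost.

With linear costs, switching means that making effort more expensive increases it in some state. In the theory of restless bandits, this is a failure of the indexability of \cite{whittle1988}. Indexability at low discount factors is proved by bounding differences in discounted work by total discounted time \citep{akbarzadeh2022,liu2021}. The case $\lambda\leq r$ of the linear-cost bound, in which no switching is possible, is the analogue of that argument. The constructions below use promised payoffs, as in \cite{aps1990}, and choose continuations that keep a player indifferent, as in \cite{ely2002}.

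\section{Setup}
\label{sec:setup}

A sender with a privately known type faces a competitive market. Until Section~\ref{sec:many}, the type is $\theta\in\{G,B\}$. At each time $t\geq0$, the sender picks a hidden effort $e\in[0,1]$, and a public signal arrives at rate
\[
\nu(e)=\lambda(1-e)+d,\qquad \lambda>0,\quad d\geq0.
\]
The flow cost $c_\theta(e)$ is convex, strictly increasing and continuously differentiable, with $c_\theta(0)=0$. \emph{Single crossing} means that the cost gap $\gamma=c_B-c_G$ has $\gamma'>0$ on $[0,1]$. Let
\[
m=\min_{e\in[0,1]}\gamma'(e),\qquad \rho=\frac{\gamma(1)}{m}\geq1.
\]
Linear costs are written $c_\theta e$, with constants $0<c_G<c_B$. They have $\rho=1$.

The market's log likelihood ratio of $G$ to $B$ is $l$, with initial value $l_0\in\mathbb R$. The sender receives the flow payoff $\beta(l)-c_\theta(e)$ and discounts at rate $r>0$. The benefit $\beta$ is continuously differentiable, with $\beta'>0$ and finite limits $\beta_{\min}$ and $\beta_{\max}$. It is often convenient to use the odds $y=\exp(-l)$ of the bad type and to write $f(y)=\beta(-\ln y)$. Two further abbreviations are
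\[
\kappa=1+\frac d\lambda,\qquad \omega(s)=\frac{1-\exp(-rs)}{r}.
\]

A \emph{history} consists of the current time and the dates of the signals so far. A \emph{strategy} of a type is a Borel map from histories to $[0,1]$. Effort at $t$ is based on the signals strictly before $t$. For a function $F$ of the history, $F^+$ denotes its value if a signal is added at the current time, $\Delta F=F^+-F$, and $\dot F$ is its time derivative in the absence of signals. A property holds \emph{almost always} if it holds at almost every date along the signal-free continuation of every history.

If the market expects the strategies $(e_G,e_B)$, then Bayes' rule gives
\begin{align}
\label{bayes}
y^+=y\,\frac{\nu(e_B)}{\nu(e_G)},\qquad \dot y=y\,[\nu(e_G)-\nu(e_B)].
\end{align}
All equilibria constructed below have $d>0$, so no off-path beliefs are involved. The upper bound also holds for $d=0$, with any Borel rule for updating after null events.

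\begin{defi}
An \emph{equilibrium} is a profile of strategies, each optimal for its type after every history, given the beliefs that the profile generates. It is \emph{Markov} if efforts depend on the history only through $l$.\footnote{Markov rules for which~(\ref{bayes}) has no solution, as at the stasis points of \cite{heinsalu2017}, do not define strategies in the present sense and are not considered.}
\end{defi}

\begin{defi}
A \emph{switched spell of length $T>0$} starts at a history with time $t_0$ if, along its signal-free continuation, $e_B>e_G$ at almost every date in $[t_0,t_0+T]$.
\end{defi}
During a switched spell, reputation falls steadily and a signal would raise it. Only signal-free time is counted, so a signal may start a new spell.

Incentives are checked with a standard form of dynamic programming for jump processes \citep[see][]{davis1993}. Its proof, like all others, is given in the appendix.

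\begin{lemma}
\label{lem:dp}
Let the flow benefit $\beta$ be any bounded Borel function of the history, and let $e$ be a strategy of type $\theta$.
\begin{enumerate}[(a)]
\item The continuation payoff $V_\theta$ from $e$ is the unique bounded Borel function that is locally absolutely continuous between signals and almost always satisfies
\begin{align}
\label{hjb}
rV_\theta=\beta-c_\theta(e)+\dot V_\theta+\nu(e)\Delta V_\theta.
\end{align}
\item The strategy is optimal after every history if and only if, almost always, it maximises $-\lambda\hat e\,\Delta V_\theta-c_\theta(\hat e)$ over $\hat e\in[0,1]$.
\end{enumerate}
\end{lemma}

\section{The duration of switched efforts}

Define
\begin{align}
\label{Tstar}
T^*=\frac1r\ln\frac{\lambda+d}{r+d-\lambda(\rho-1)},
\end{align}
with $T^*=\infty$ if the denominator is not positive. For linear costs, this is~(\ref{linear}).

\begin{thm}
\label{thm:bound}
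In any equilibrium, every switched spell has length at most $T^*$. The same is true whenever both types best respond after every history to a common bounded Borel flow benefit.
\end{thm}

The proof follows the \emph{rent} $D=V_G-V_B$. Each type can imitate the other, so $0\leq D\leq\gamma(1)/r$. For $B$ to outwork $G$, a signal must hurt $B$ more than $G$ by at least $m/\lambda$. This has two consequences:
\begin{align}
\label{rent}
D\leq\frac{\gamma(1)}r-\frac m\lambda,\qquad \dot D\leq rD-\kappa m.
\end{align}
The first inequality leaves room for the rent to jump up. The second is the drift that compensates for the possible jump. The time needed to drift from the ceiling to zero is at most $T^*$.

The argument also shows what a long spell must look like. A signal at its start must lead to nearly permanent work. A later signal must lead to less work, in just the amount that keeps $G$ idle, since a harsher threat would use up the rent too quickly. It is not evident that the market can deliver such continuations. It has no commitment, its beliefs must be correct, and the signal that is supposed to punish $B$ raises his reputation. The next two results show that it can.

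\subsection{Markov equilibria}

Let costs be linear and $\lambda>r$. Then $T^*$ decreases in $d$, and its value at $d=0$ is
\[
T_0=\frac1r\ln\frac\lambda r.
\]

\begin{thm}
\label{thm:markov}
Suppose that costs are linear, $\lambda>r$ and
\begin{align}
\label{stakes}
\beta_{\max}-\beta_{\min}\geq c_B\left(1+\frac r\lambda\right).
\end{align}
Fix $T\in(0,T_0)$ and $\epsilon\in(0,1)$. For every sufficiently high $l_0$, there is $\bar d>0$ such that for each $d\in(0,\bar d)$, some Markov equilibrium has $e_G=0$ and $e_B>1-\epsilon$ at all signal-free histories up to time $T$.
\end{thm}

Under these assumptions on $\beta$, the costs, $\lambda$ and $r$, the supremum of spell lengths over priors, values of $d$ and Markov equilibria is therefore exactly $T_0$. Allowing history dependence does not raise it. The long spell is also the likely experience of the bad type. He completes it with probability at least $\exp(-(\lambda\epsilon+d)T)$, which can be made close to one.

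The equilibrium has the four regimes of \cite{heinsalu2017}. The spell is the \emph{early career}, which ends in \emph{insider} status if no signal occurs. A signal leads to \emph{scrutiny}, and a further signal during scrutiny leaves the sender \emph{tainted}. The main change is that $B$ is indifferent under scrutiny and works almost as hard as $G$. The rent then accumulates at the full rate $c_B-c_G$. The remaining length of scrutiny is recorded in the belief, so it can depend on the date of the first signal without violating the Markov property.

The numerical example in \cite{heinsalu2017} has $\beta_{\max}-\beta_{\min}=1$, $c_B=\frac{200}{201}$, $r=\frac1{100}$ and $\lambda=2$, so it meets~(\ref{stakes}) with equality. No spell in that example lasts more than $100\ln200\approx530$ units of time. Every shorter duration becomes possible once the prior is high enough and $d$ is positive and small enough.

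\subsection{Arbitrary noise and convex costs}

When $d$ is large, a single signal says little, and scrutiny has to continue through many signals. With history-dependent strategies, the dependence of~(\ref{Tstar}) on both $d$ and $\rho$ is nonetheless exact.

\begin{thm}
\label{thm:noise}
Fix $d>0$, $\beta$ and $l_0$. Let $c_\theta(e)=\epsilon k_\theta c(e)$, where $0<k_G<k_B$ and $c$ is convex and twice continuously differentiable, with $c(0)=0<c'(0)$. Then $\rho=c(1)/c'(0)$. For every $T\in(0,T^*)$ and all sufficiently small $\epsilon>0$, some equilibrium has $e_B>e_G=0$ at all signal-free histories before time $T$.
\end{thm}

The proof first fixes a schedule of work for $G$. It then finds the small departures of $B$ from that schedule which move beliefs by the amounts needed to make both types comply. In contrast to Theorem~\ref{thm:markov}, the difference between the efforts is of order $\epsilon$.

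The bound is infinite precisely when $\rho\geq1+(r+d)/\lambda$. For instance, if $c(e)=e+e^2/2$ and $r+d\leq\lambda/2$, then spells of any given length occur for small enough costs. Convexity helps because the rent is built up at high effort, where the types differ most, and spent at low effort, where they differ least. With enough convexity, the interest $rD$ in~(\ref{rent}) covers the spending.

\section{Many types}
\label{sec:many}

Now let there be $n\geq2$ types, with linear costs $0<c_1<\dots<c_n$ and productivities $q_1>\dots>q_n$. At belief $p$, the sender earns the competitive wage $\beta(p)=\sum_ip_iq_i$. The prior $p^0$ has full support. The odds of each pair of types are updated as in~(\ref{bayes}), and equilibrium is defined as before. An equilibrium \emph{plays} the path $e:[0,T)\to[0,1]^n$ if each type $i$ exerts $e_i(t)$ at the signal-free history of each date $t<T$.

\begin{thm}
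\label{thm:many}
Suppose that $\lambda>r$,
\[
q_1-q_n\geq c_n\left(1+\frac r\lambda\right)\qquad\text{and}\qquad q_1-q_2>\frac{rc_1}\lambda.
\]
Fix $T\in(0,T_0)$ and $\epsilon\in(0,1)$. There is $\eta>0$ such that, for every prior with $p^0_1\geq1-\eta$ and all $d>0$ sufficiently small given the prior, the following hold.
\begin{enumerate}[(a)]
\item Every Borel path $e:[0,T)\to[0,1-\epsilon]^n$ is played in some equilibrium.
\item If also $q_{k+1}<q_1-rc_k/\lambda<q_k$ and $p^0_{k+1}\leq\eta p^0_k$ for all $1<k<n$, then this equilibrium can be chosen so that zero effort is strictly optimal wherever the path prescribes it.
\end{enumerate}
\end{thm}

The game is fixed before the path is chosen, so a single game exhibits all $n!$ strict rankings of the types, in any sequence. The horizon cannot be improved. Theorem~\ref{thm:bound} applies to each pair of types, so for $d>0$, no path of length $T_0$ or more can keep any pair switched throughout.

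With linear costs, a strict ranking requires at least $n-2$ types to choose interior efforts, hence to be indifferent. In a one-shot game, at most one type can be indifferent, because all types obtain the same marginal benefit from effort. In the equilibria of part~(a), a signal costs each type the equivalent of $1/\lambda$ units of its own effort. The marginal benefit of effort is then $c_i$ for type $i$, and all types are indifferent at once.

Part~(b) shows that irregular patterns do not depend on everyone being indifferent. Scrutiny is divided into \emph{tests}. In test $k$, the types better than $k$ work and those worse than $k$ rest, which costs type $i$ about $\min\{c_i,c_k\}$ per unit of time. These $n$ cost vectors are linearly independent. Varying the lengths of the tests therefore adjusts the incentive of each type separately.

For an example, take $\lambda=2r$, costs $(2,4,6,8)$ and productivities $(12,10.5,9.5,0)$. For any $T<\frac1r\ln2$, a suitable prior and small $d$, types $2$ and $4$ can exert effort $0.99$ until time $T$ or the first signal, while types $1$ and $3$ strictly prefer to do nothing.

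\section{Conclusion}

In dynamic signalling with linear costs, single crossing may leave the ranking of efforts at a given moment completely free. What it restricts is the persistence of a reversal. In the two-type model, the restriction can be stated without observing effort: reputation cannot fall at a positive rate throughout a signal-free period longer than $T^*$. With linear costs, evaluating $T^*$ requires only the signal technology and the discount rate.

Sharpness has been established in two limits, small $d$ and small costs. The longest spell at fixed costs and fixed $d$ is not determined here. Nor is it shown that Markov equilibria approach $T^*$ at a fixed $d$, including $d=0$.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:dp}]
For a bounded Borel $F$ and a history with time $t$, let
\[
\mathcal T_eF=\int_t^\infty\exp\left(-\int_t^s[r+\nu(e)]\,ds'\right)\left[\beta-c_\theta(e)+\nu(e)F^+\right]ds,
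\]
with the integrals taken along the signal-free continuation. The operator $\mathcal T_e$ is monotone and is a contraction in the supremum norm, with modulus at most $\frac{\lambda+d}{r+\lambda+d}$. Conditioning on the date of the next signal shows that $V_\theta$ is its fixed point. A bounded function is a fixed point if and only if it is locally absolutely continuous between signals and satisfies~(\ref{hjb}) almost always. This proves~(a).

Suppose that the condition in~(b) holds. For any strategy $\hat e$, (\ref{hjb}) then holds with $\geq$ when $\hat e$ replaces $e$, so $V_\theta\geq\mathcal T_{\hat e}V_\theta$. Iterating shows that $V_\theta$ is at least the payoff from $\hat e$. Conversely, suppose that the condition fails on a set of dates of positive measure after some history. Let $\hat e$ be the largest maximiser, which is Borel. Then $\mathcal T_{\hat e}V_\theta>V_\theta$ at that history, so it is profitable to use $\hat e$ until the next signal and $e$ afterwards.
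\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
A given strategy generates the same distribution of histories for both types, and $0\leq\gamma(e)\leq\gamma(1)$. Therefore $0\leq D\leq\gamma(1)/r$ at every history.

At almost every date of a spell, $e_B>e_G$, so $e_B>0$ and $e_G<1$. By Lemma~\ref{lem:dp}(b) and convexity,
\[
-\lambda\Delta V_B\geq c_B'(e_B),\qquad -\lambda\Delta V_G\leq c_G'(e_G)\leq c_G'(e_B).
\]
Subtracting gives $\lambda\Delta D\geq\gamma'(e_B)\geq m$. Since $D^+\leq\gamma(1)/r$, the first inequality in~(\ref{rent}) follows. By the continuity of $D$, it also holds at the start $t_0$ of the spell.

Equation~(\ref{hjb}) for $G$ holds with $\geq$ when $e_B$ replaces $e_G$. Subtract the equation for $B$ and use $\gamma(e)\geq me$ to obtain
\[
rD\geq\gamma(e_B)+\dot D+\nu(e_B)\Delta D\geq\dot D+me_B+\nu(e_B)\frac m\lambda=\dot D+\kappa m.
\]
This is the second inequality in~(\ref{rent}). Integrating it over a spell of length $T$,
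\[
\frac{\gamma(1)}r-\frac m\lambda\geq D(t_0)\geq\kappa m\,\omega(T)+\exp(-rT)D(t_0+T)\geq\kappa m\,\omega(T).
\]
Hence
\begin{align}
\label{budget}
\kappa\,\omega(T)+\frac1\lambda\leq\frac\rho r,
\end{align}
which rearranges to $T\leq T^*$. For later use, (\ref{budget}) is strict if and only if $T<T^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
\emph{Step 1: constants.} Choose $T<T_1<T_2<T_0$. Since $\omega(T_2)+1/\lambda<1/r$, there is a finite $U$ with $\omega(U)>\omega(T_2)+1/\lambda$. Let $y_0=\exp(-l_0)$ and
\[
z_1=\epsilon y_0\exp(-\lambda T_2),\qquad z_0=z_1+(y_0-z_1)\exp(\lambda T_1).
\]
Scrutiny will end at odds $z_1$ and the early career at $z_0$. Both are proportional to $y_0$, so $f(z_0)$ and $f(z_1)$ tend to $\beta_{\max}$ as $l_0\to\infty$. By~(\ref{stakes}) and $r\omega(U)<1$, for high $l_0$,
\begin{gather}
f(z_1)-rc_B\left[\omega(U)+\frac1\lambda\right]>\beta_{\min},\label{high1}\\
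0<\sigma_0:=\frac{f(z_1)-f(z_0)}{rc_B}<\min\left\{\frac1\lambda,\ \omega(U)-\omega(T_2)-\frac1\lambda\right\}.\label{high2}
\end{gather}
Fix such an $l_0$.

\emph{Step 2: differential equations.} Scrutiny is indexed by the remaining time $u\in[0,U]$. Let $Y_1$ be the odds, $X_1$ the payoff of $B$ and $(c_B-c_G)D_1$ the rent. Define them by
\begin{align}
\label{scrutiny}
\begin{aligned}
X_1'&=f(Y_1)-rX_1-\kappa c_B,& X_1(0)&=f(z_1)/r,\\
Y_1'&=d\,(Z-Y_1),& Y_1(0)&=z_1,\\
D_1'&=1-(r+d)D_1,& D_1(0)&=0,
\end{aligned}
\end{align}
where $Z=f^{-1}(rX_1-rc_B/\lambda)$. The early career is indexed by the remaining time $s\in[0,T_2]$, with
\begin{align}
\label{early}
\begin{aligned}
X_0'&=f(Y_0)-rX_0-\kappa c_B,& X_0(0)&=f(z_0)/r,\\
Y_0'&=(\lambda+d)\,[Y_1(u(s))-Y_0],& Y_0(0)&=z_0,\\
D_0'&=(\lambda+d)\,[D_1(u(s))-D_0]-rD_0,& D_0(0)&=0,
\end{aligned}
\end{align}
where $u(s)=X_1^{-1}(X_0(s)-c_B/\lambda)$.

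First solve these equations at $d=0$, without interpreting the solution as an equilibrium. System~(\ref{scrutiny}) gives $Y_1=z_1$, $D_1=\omega$ and $X_1=f(z_1)/r-c_B\omega$. By~(\ref{high1}), $Z$ is well defined and finite, and by~(\ref{high2}), $Z>z_0$. System~(\ref{early}) gives
\[
Y_0(s)=z_1+(z_0-z_1)\exp(-\lambda s),\qquad X_0=\frac{f(z_1)}r-c_B(\omega+\sigma),
\]
where $\sigma(0)=\sigma_0$, $\sigma'=a-r\sigma$ and $a=[f(z_1)-f(Y_0)]/c_B\in(0,r\sigma_0]$. Thus $0<\sigma\leq\sigma_0$. The equation for $u(s)$ becomes
\[
\omega(u(s))=\omega(s)+\sigma(s)+\frac1\lambda,
\]
so $u(s)\in(0,U)$ by~(\ref{high2}). Let $\chi(s)=D_1(u(s))-D_0(s)-1/\lambda$. At $d=0$, $\chi=\omega+\sigma-D_0$, and differentiation gives
\[
\chi'=a-(r+\lambda)\chi,\qquad\chi(0)=\sigma_0.
\]
Therefore $\chi>0$ on $[0,T_2]$. The choice of $z_0$ and $z_1$ also implies $Y_0(T_1)=y_0$ and $0<z_1/Y_0<\epsilon$ on $[0,T_2]$.

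Near this solution, the right side of~(\ref{scrutiny}) is continuously differentiable in the unknowns and in $d$. So for small $d>0$ the solution exists on $[0,U]$, and it converges in $C^1$ as $d\to0$. The limit has $X_1'<0$, so $X_1^{-1}$ converges in $C^1$ on compact subsets of the interior of the limiting range. The solution of~(\ref{early}) then exists on $[0,T_2]$ and converges uniformly. Consequently, for small $d>0$, we have $u(s)\in(0,U)$, $\chi>0$ and
\[
\max Y_1<\min Y_0,\qquad z_0<\min Z,\qquad Y_0(T_2)<y_0<Y_0(T).
\]
In particular, $Y_1$ is strictly increasing and $Y_0$ is strictly decreasing.

\emph{Step 3: strategies.} Define efforts as functions of the odds by
\begin{align*}
&e_G=0,\quad \nu(e_B)=(\lambda+d)\frac{Y_1(u(s))}{Y_0(s)}&&\text{at }y=Y_0(s),\ s\in(0,T_2],\\
&e_G=1,\quad \nu(e_B)=d\,\frac{Z(u)}{Y_1(u)}&&\text{at }y=Y_1(u),\ u\in(0,U],
\end{align*}
and $e_G=e_B=0$ elsewhere. The two intervals are disjoint. On the first, $\nu(e_B)$ converges uniformly to $\lambda z_1/Y_0\in(0,\lambda\epsilon)$, so $e_B\in(1-\epsilon,1)$ for small $d$. On the second, $Z/Y_1$ exceeds one and stays bounded as $d\to0$, so $e_B\in(0,1)$ for small $d$. By~(\ref{bayes}), $s$ and $u$ fall at unit speed between signals until they reach zero, after which the belief is constant. A signal moves $Y_0(s)$ to $Y_1(u(s))$, and moves $Y_1(u)$ to $Z(u)$, which lies outside both intervals. The prior is $Y_0(s)$ for some $s>T$, so the initial spell is as claimed.

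\emph{Step 4: incentives.} On the interval of $Y_j$, set $V_B=X_j$ and $V_G=X_j+(c_B-c_G)D_j$. Elsewhere set $V_B=V_G=f(y)/r$; there $\Delta V_\theta=0$ and zero effort is optimal. The initial conditions make these functions continuous between signals.

On both intervals, $\Delta V_B=-c_B/\lambda$. So $B$ is indifferent, and~(\ref{hjb}) reads $rV_B=f+\dot V_B-\kappa c_B$ at every effort. This is the equation for $X_j$. Given that, (\ref{hjb}) for $G$ is equivalent to
\[
rD=(c_B-c_G)e_G+\dot D+\nu(e_G)\Delta D,
\]
which is the equation for $D_j$. Finally, $-\lambda\Delta V_G=c_B-\lambda\Delta D$. Under scrutiny, $\Delta D\leq0$, so this exceeds $c_G$. In the early career, it equals $c_G-\lambda(c_B-c_G)\chi<c_G$. Lemma~\ref{lem:dp} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Normalise $c(1)=1$, so that $c'(0)=1/\rho$. Extend $c$ to a twice continuously differentiable function on a neighbourhood of $[0,1]$.

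\emph{Step 1: the schedule of $G$.} Since~(\ref{budget}) is strict, there is $\mu>1/(\lambda\rho)$ such that $w(t):=(\lambda+d)\mu\,\omega(T-t)$ satisfies $w(0)+\mu<1/r$. For a Poisson process $N$ of rate $d$, let
\[
W_j(u)=\int_0^u\exp(-rs)\Pr(N_s<j)\,ds.
\]
Choose finite $M$ and $U$ with $W_M(U)>w(0)+\mu$, and let $u(t)=W_M^{-1}(w(t)+\mu)$.

The \emph{spell} consists of the signal-free histories before $T$. A first signal at $t<T$ starts \emph{scrutiny}, which ends after $u(t)$ units of time or $M$ further signals, whichever comes first. Histories in the spell or in scrutiny are called \emph{active}. Let $\bar e=1$ in scrutiny and $\bar e=0$ otherwise, and write $\bar\nu=\nu(\bar e)$.

For a bounded Borel flow $F$, let $R[F]$ be its expected discounted integral under $\bar e$, as a function of the history. Put $W=R[\bar e]$. In scrutiny, $\Delta W\leq0$, because $W_j$ increases in $j$. In the spell, $W^+=w+\mu$, so $W$ solves $rW=\dot W+(\lambda+d)(w+\mu-W)$ with $W(T)=0$. The solution is $W=w$, whence $\Delta W=\mu$. Thus the bounded function
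\[
S=c'(\bar e)-\lambda\Delta W
\]
equals the negative constant $1/\rho-\lambda\mu$ in the spell, and is at least $c'(1)>0$ in scrutiny.

\emph{Step 2: beliefs and payoffs.} Let $\phi$ be a bounded Borel function that vanishes at inactive histories. Define $y^\phi$ by the initial value $y_0=\exp(-l_0)$ and
\[
\Delta y^\phi=\phi,\qquad \dot y^\phi=-\bar\nu\phi.
\]
In the supremum norm, $\|y^\phi-y^{\phi'}\|\leq C\|\phi-\phi'\|$, with $C=M+1+(\lambda+d)(T+U)$. The uniqueness in Lemma~\ref{lem:dp}(a) gives $R[y^\phi]=y^\phi/r$. For small $\phi$, set
\[
e^\phi=\bar e-\frac{\bar\nu\phi}{\lambda y^\phi}.
\]
Then $\nu(e^\phi)=\bar\nu(1+\phi/y^\phi)$, so $y^\phi$ obeys~(\ref{bayes}) for $(e_G,e_B)=(\bar e,e^\phi)$. Let
\begin{gather*}
\psi^\phi=c'(e^\phi)(e^\phi-\bar e)-c(e^\phi)+c(\bar e),\\
V_G=R[f(y^\phi)]-\epsilon k_GW,\qquad V_B=R[f(y^\phi)+\epsilon k_B\psi^\phi]-\epsilon k_BW.
\end{gather*}
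Since $c(\bar e)=\bar e$, $V_G$ is the payoff of $G$ from $\bar e$. Suppose that
\begin{align}
\label{foc}
-\lambda\Delta V_B=\epsilon k_Bc'(e^\phi)\qquad\text{at all active histories.}
\end{align}
Then $[\nu(e^\phi)-\bar\nu]\Delta V_B=\epsilon k_Bc'(e^\phi)(e^\phi-\bar e)$ at all histories. Substituting this in
\[
rV_B=f(y^\phi)+\epsilon k_B[\psi^\phi-c(\bar e)]+\dot V_B+\bar\nu\Delta V_B
\]
shows that $V_B$ satisfies~(\ref{hjb}) with effort $e^\phi$.

\emph{Step 3: solving~(\ref{foc}).} Write $f(y)=f(y_0)-A(y-y_0)+\xi(y)$, where $A=-f'(y_0)>0$. Condition~(\ref{foc}) is equivalent to $\phi=Q\phi$, where at active histories
\[
Q\phi=\frac rA\left\{\epsilon k_B\left[\frac{c'(e^\phi)}\lambda-\Delta W\right]+\Delta R\left[\xi(y^\phi)+\epsilon k_B\psi^\phi\right]\right\}.
\]
Its value at zero is $\phi_0=\epsilon rk_BS/(A\lambda)$. Consider the ball $\|\phi\|\leq2\|\phi_0\|$. On it, $y^\phi-y_0=O(\epsilon)$, and the maps $\phi\mapsto c'(e^\phi)$ and $\phi\mapsto\psi^\phi$ have Lipschitz constants that stay bounded as $\epsilon\to0$. The Lipschitz constant of $\xi$ on the relevant range tends to zero, because $\xi'$ is continuous and $\xi'(y_0)=0$. Also, $\|\Delta R[F]\|\leq2\|F\|/r$. So the Lipschitz constant of $Q$ on the ball tends to zero with $\epsilon$. For small $\epsilon$, $Q$ is a contraction of the ball into itself, and its fixed point satisfies $\|\phi-\phi_0\|=o(\epsilon)$.

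\emph{Step 4: incentives.} For small $\epsilon$, the fixed point has the sign of $S$. Since $\bar\nu\geq d>0$, $e^\phi$ is slightly above $0$ in the spell and slightly below $1$ in scrutiny. It is thus a strategy, and~(\ref{foc}) is the first-order condition for its optimality at active histories. Moreover, $V_G-V_B=\epsilon(k_B-k_G)W+o(\epsilon)$ uniformly. Combining this with~(\ref{foc}),
\[
-\lambda\Delta V_G-\epsilon k_Gc'(\bar e)=\epsilon(k_B-k_G)S+o(\epsilon).
\]
So $G$ prefers effort $0$ in the spell and effort $1$ in scrutiny. Play never returns from an inactive history to an active one, so at inactive histories $\Delta V_\theta=0$ and zero effort is optimal. Lemma~\ref{lem:dp} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Let $K=\{1,n\}$ for part~(a) and $K=\{1,\dots,n\}$ for part~(b). Write $a(p)=q_1-\beta(p)>0$. A payoff vector $V$ is described by its shortfall $\Phi$, or by coordinates $w$, where
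\[
\Phi_i=\frac{q_1}r-V_i=\sum_{j=1}^nw_j\min\{c_i,c_j\}.
\]
The vectors $(\min\{c_i,c_j\})_i$, $j=1,\dots,n$, form a basis, because their successive differences are triangular. The first of them is $c_1\mathbf 1$ and the last is $c=(c_1,\dots,c_n)$.

\emph{Step 1: constants.} Choose $\vartheta>0$ with $\omega(T)+1/\lambda<\bar w:=(1-2\vartheta)/r$, and put $H=\bar w/\vartheta+n$. For $\alpha>0$, let $\bar\alpha=\alpha\exp((r+1)H)$ and $\underline\alpha=\alpha\exp(-rT)/4$. Let $b_k=q_1-rc_k/\lambda$ and
\[
I_k=[b_k-rnc_n\bar\alpha,\ b_k]\quad(k<n),\qquad I_n=[b_n-rc_n\bar w-rnc_n\bar\alpha,\ b_n].
\]
By assumption, $b_n-rc_n\bar w\geq q_n+2\vartheta c_n$, and $b_k\in(q_{k+1},q_k)$ for $k\in K\setminus\{n\}$. Fix $\alpha$ so small that $(r+1)\bar\alpha\leq\frac12$, $I_n\subset(q_n,q_1)$, and $I_k\subset(q_{k+1},q_k)$ for $k\in K\setminus\{n\}$.

Let $P_0$ and $P$ be the sets of beliefs whose odds $p_i/p_j$ differ from the prior odds by a factor of at most $\exp(\lambda T)/\epsilon$ and $\exp(\lambda(T+H))/\epsilon$, respectively. Both are compact sets of full-support beliefs. The factors do not depend on the prior. So by taking $\eta$ small, both $a(p)$ and $\sum_{i>k}p_i/p_k$, for $k\in K\setminus\{n\}$, can be made uniformly small on $P$. In what follows, $\eta$ is chosen first, then the prior is fixed, and $d\leq1$ is taken small last. None of these choices depends on the path.

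\emph{Step 2: tests.} Let $k\in K$, $p\in P$ and $b\in I_k$. In \emph{test $k$ with target $b$}, types $i<k$ have signal rate $\nu_i=d$ and types $i>k$ have $\nu_i=\lambda+d$. The rate $\nu_k$ is chosen so that the wage after a signal is $b$, that is, $\sum_ip_i\nu_i(q_i-b)=0$. For $k<n$, as $d\to0$,
\[
\nu_k\to\lambda\,\frac{\sum_{i>k}p_i(b-q_i)}{p_k(q_k-b)}
\]
uniformly on $P\times I_k$. The limit is positive, and is less than $\lambda$ for small $\eta$. For $k=n$,
\[
\nu_n=d\left[1+\frac{\beta(p)-b}{p_n(b-q_n)}\right].
\]
The bracket is bounded on $P\times I_n$, and exceeds one for small $\eta$. Thus for small $d$, $\nu_k\in(d,\lambda+d)$ in all cases. It corresponds to an interior effort that is smooth in $(p,b)$ on a neighbourhood of $P\times I_k$.

\emph{Step 3: continuation equilibria.} Call $w$ \emph{admissible} if
\[
w_1\in[\underline\alpha,\alpha],\qquad w_n\in[0,\bar w],\qquad w_j\in[0,\alpha]\ \text{ for }1<j<n,
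\]
and $w_j=0$ for $j\notin K$. The claim is that from any belief in $P_0$, any admissible $w$ is the payoff of an equilibrium.

Run the tests $k\in K$ in decreasing order. In test $k$, use the target
\[
b=r\left(V_k-\frac{c_k}\lambda\right)=b_k-r\Phi_k.
\]
Let $p$ follow Bayes' rule, and let
\begin{align}
\label{wdot}
\dot w_j=(r+d)w_j-\mathbf 1\{j=k\}-\mathbf 1\{j=1\}\,\frac{a(p)+d(\Phi_k+c_k/\lambda)}{c_1}.
\end{align}
Test $k>1$ ends when $w_k=0$, which may be immediately. Test $1$ ends when $rc_1w_1=a(p)$. After a signal in any test, or after the end of test $1$, all types rest forever.

To see that this is well defined, consider the solution for as long as $w\geq0$ and the elapsed time is at most $H$. By~(\ref{wdot}), $w_j\leq\bar\alpha$ for $j<n$. If $d\bar w\leq\vartheta$, then $\dot w_n\leq-\vartheta$ in test $n$. In test $k<n$, $\dot w_k\leq-\frac12$. The coordinates $j>1$ remain nonnegative, and those with $j>k$ or $j\notin K$ remain zero. Hence $b\in I_k$. Log odds move at speed at most $\lambda$, so $p\in P$, and Step~2 supplies the efforts. The fraction in~(\ref{wdot}) is uniformly small when $\eta$ and $d$ are small. So $w_1>\underline\alpha/2>a(p)/(rc_1)$ up to the start of test $1$. Since $a(p)>0$, that test ends while $w_1$ is still positive. The tests take at most $\bar w/\vartheta+2(n-1)\bar\alpha<H$ units of time in total. Thus neither restriction on the solution is violated before all tests are completed.

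In terms of payoffs, (\ref{wdot}) says that in test $k$,
\begin{align}
\label{Vdot}
rV_i=\beta(p)-\min\{c_i,c_k\}+\dot V_i-d\left(V_i-V_k+\frac{c_k}\lambda\right).
\end{align}
A signal gives every type the payoff $b/r$, so $-\lambda\Delta V_i=c_k+\lambda(V_i-V_k)$.

For $i<k$, $w\geq0$ implies $V_i\geq V_k$. Then $-\lambda\Delta V_i\geq c_k>c_i$, so full effort is optimal, and~(\ref{Vdot}) is~(\ref{hjb}) at full effort. For $i\geq k$, $V_i=V_k$, because $w_j=0$ for $j>k$. Then $-\lambda\Delta V_i=c_k$, so type $k$ is indifferent and worse types prefer to rest. For these types, (\ref{Vdot}) becomes $rV_i=\beta(p)+\dot V_i-\kappa c_k$. This is~(\ref{hjb}) at zero effort, and for type $k$ at any effort. At the end of test $1$, every type has $V_i=q_1/r-c_1w_1=\beta(p)/r$, the payoff from permanent rest. Lemma~\ref{lem:dp} proves the claim. The strategies are Borel in the initial $(p,w)$, being built from solutions of smooth differential equations and their first hitting times of closed sets.

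\emph{Step 4: the prescribed path.} Let the types follow $e(t)$ until the first signal or time $T$. The ratio of any two signal rates is at most $\frac{\lambda+d}{\lambda\epsilon+d}\leq\frac1\epsilon$. So the signal-free belief $p(t)$ and the belief after a first signal at $t<T$ lie in $P_0$.

Put $g_i(t)=-\delta\,\mathbf 1\{e_i(t)=0\}$, where $\delta=0$ in part~(a) and $\delta>0$ is small in part~(b). Let $\Phi(T)$ have coordinates $\alpha/2$ for $j\in K\setminus\{n\}$ and $0$ otherwise. It is admissible. For $t<T$, define the shortfalls before and after a first signal by
\begin{align}
\label{opening}
\dot\Phi=r\Phi-a(p(t))\mathbf 1-\kappa(c+g),\qquad \Phi^+=\Phi+\frac{c+g}\lambda.
\end{align}
Solving backwards from $T$,
\begin{align*}
\Phi^+(t)={}&\exp(-r(T-t))\,\Phi(T)+\left[\kappa\,\omega(T-t)+\frac1\lambda\right]c\\
&+\mathbf 1\int_t^T\exp(-r(s-t))\,a(p(s))\,ds+O(\delta),
\end{align*}
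uniformly in $t$ and the path. The first term has coordinates in $[2\underline\alpha,\alpha/2]$ for $j\in K\setminus\{n\}$. The second affects only $w_n$, and for small $d$ places it in a fixed compact subinterval of $(0,\bar w)$. The third affects only $w_1$ and is small when $\eta$ is small. The last is absent in part~(a). Therefore $\Phi^+(t)$ is admissible for small $\eta$, $d$ and $\delta$.

After a first signal at $t<T$, continue with the equilibrium of Step~3 for $\Phi^+(t)$. If there is no signal before $T$, continue with the one for $\Phi(T)$. At signal-free histories before $T$, $-\lambda\Delta V_i=c_i+g_i$. So $e_i(t)$ is a best response, and in part~(b) it is the only one when $e_i(t)=0$. Since $e_ig_i=0$, equation~(\ref{hjb}) reduces to $rV_i=\beta(p)+\dot V_i-\kappa(c_i+g_i)$, which is~(\ref{opening}). By Lemma~\ref{lem:dp}, the profile is an equilibrium.
\end{proof}

\end{document}
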